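# RL with Observation Histories: One Task Forces a Bisimulation and Identifies the World

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts from observation histories must decide what to remember. Representations that follow a bisimulation metric are good enough, and auxiliary losses are used to enforce them. Hong, Dragan and Levine (2024) saw ordinary offline RL reduce such a loss unprompted, and asked when this happens. We show that in almost every finite POMDP, and for every nontrivial reward, successful training forces a bisimulation. The full Bayesian posterior can be decoded from the hidden state of any recurrent Q-network, with mean squared error at most a constant times the network's Bellman error on the logging distribution. The network's outputs also define a metric equivalent to the bisimulation metric, up to its worst Bellman residual. The decoding bound extends to policies with no value head, with entropy-regularized regret in place of Bellman error. Finally, among generic POMDPs with at least three actions, the optimal Q-function of a single unknown reward determines the number of hidden states, the transition kernel, and the observation likelihoods up to scale. So does the regularized optimal policy alone. Our constants depend on the POMDP and are not explicit.

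## 1 Introduction

Offline reinforcement learning (RL) improves on its data by joining pieces of different trajectories. Under partial observability, two trajectories almost never share a history, so the learner must discover which histories are interchangeable. Hong et al. (2024) argue that a bisimulation metric is the right tool for this, and they add a loss that teaches it to the history encoder.

One of their experiments points to a more basic question. On Wordle the extra loss barely helps, because standard training already drives it down. They regard bisimulation as sufficient but not necessary, and they leave open when standard training finds it. Others have likewise observed that recurrent networks trained only on reward come to track Bayesian beliefs (Mikulik et al., 2020; Lambrechts et al., 2022; Hennig et al., 2023).

Existing theory gives little reason to expect this. Preserving $Q^*$ is a weaker requirement than bisimulation (Li et al., 2006), and preserving the optimal policy is weaker still. A Q-network outputs one number per action, while a belief may have far more coordinates. We therefore ask:

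*When does solving one task, with no auxiliary objective, force an agent to represent its environment?*

Our answer is that it almost always does. We first characterize which beliefs an exact recurrent agent may merge, and give an example where it merges too many (Section 4). We then prove that no two beliefs can be merged when the dynamics satisfy an irreducibility condition. The condition holds for almost all dynamics and does not involve the reward, so sparse and hand-designed rewards are covered. We also treat tasks with a fixed hidden state, such as noisy guessing games. In both settings the Bellman error, or the regularized regret, bounds the error of decoding the belief from the agent's memory (Section 5). Last, we show that the agent's outputs identify the POMDP itself (Section 6).

These results concern every network that attains a small loss. We do not analyze whether gradient descent attains one.

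## 2 Related Work

**Abstractions of states and histories.** Bisimulation metrics are due to Ferns et al. (2004), and Zhang et al. (2021) use them for representation learning. Li et al. (2006) arrange state abstractions in a hierarchy, which Ni et al. (2024) extend to histories. Subramanian et al. (2022) show that an encoder that predicts rewards and observations supports near-optimal control. These implications run from models to values and policies. We prove the reverse implications for recurrent encoders.

**Agents and world models.** The idea that a good controller must contain a model goes back to Conant and Ashby (1970). Richens and Everitt (2024) recover a causal model from an agent that adapts to many distribution shifts. Richens et al. (2025) recover transitions from an agent that achieves many goals. Letcher et al. (2026) invert the Bellman equation of an MDP, given Q-functions for a rich enough set of rewards. In inverse RL, Reddy et al. (2018) infer an agent's internal dynamics from its behavior on known tasks, and Cao et al. (2021) identify rewards up to shaping when the dynamics are known. To our knowledge, no earlier result recovers hidden stochastic dynamics from one value function or one policy with an unknown reward.

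**Techniques.** That Bellman equations constrain a model linearly is familiar from value equivalence (Grimm et al., 2020). Exterior products are a standard tool in filter stability (Atar and Zeitouni, 1997). In Section 6 we deduce conjugacy from matching eigenvalue data, following a pattern known from the rigidity of Zariski dense groups (Dal'Bo and Kim, 2000). The main new step is Lemma 5.2.

## 3 Preliminaries

We consider a finite discounted POMDP $M=(\mathcal S,\mathcal A,\mathcal O,\mathcal T,\mathcal E,r,\mu_1,\gamma)$ with $S=|\mathcal S|\ge2$ and $\gamma\in(0,1)$. Action $a$ in state $s$ earns mean reward $r(s,a)\in[0,1]$, moves to $s'\sim\mathcal T(\cdot|s,a)$, and emits $o\sim\mathcal E(\cdot|s',a)$. Throughout, sensors are noisy: $e_{\min}=\min\mathcal E(o|s',a)>0$.

A history is a word in the letters $y=(a,o)$. Define the matrices
$$T_a[s',s]=\mathcal T(s'|s,a),\qquad B_{ao}=\operatorname{diag}(\mathcal E(o|\cdot,a))\,T_a,\qquad B_{y_1\cdots y_n}=B_{y_n}\cdots B_{y_1}.$$
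Write $\|\cdot\|$ for the $\ell_1$ norm, $\Delta$ for the simplex of beliefs, and $r_a=r(\cdot,a)$. After a word $w$, belief $b$ becomes $b_w=B_wb/\|B_wb\|$. The next observation has probability $P(o|b,a)=\|B_{ao}b\|\ge e_{\min}$. The belief of history $\tau$ is $b(\tau)=(\mu_1)_\tau$, and we read functions of beliefs as functions of histories in this way.

**Two training targets.** The optimal Q-function solves
$$Q^*(b,a)=\langle r_a,b\rangle+\gamma\sum_oP(o|b,a)\max_{a'}Q^*(b_{ao},a').$$
For $\alpha>0$, the entropy-regularized return is $J_\alpha(\pi)=\mathbb E\sum_{t\ge0}\gamma^t(r_t-\alpha\log\pi(a_t|\tau_t))$. Its Q-function $Q_\alpha$ solves the same equation with the maximum replaced by $V_\alpha=\alpha\log\sum_ae^{Q_\alpha/\alpha}$. Its optimal policy is $\pi_\alpha=e^{(Q_\alpha-V_\alpha)/\alpha}$.

We use two standard facts. By contraction, each Bellman equation has a unique bounded solution on the tree of words from any initial belief. Optimal values are suprema of uniformly bounded linear functions of $b$. Hence $Q^*$, $\pi_\alpha$ and $\log\pi_\alpha$ are Lipschitz on $\Delta$, and $\pi_\alpha\ge\pi_{\min}>0$.

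A reward is *trivial* if $r_a=k_a\mathbf 1+\psi-\gamma T_a^\top\psi$ for some scalars $k_a$ and vector $\psi$. This is a state-independent reward plus potential shaping (Ng et al., 1999), for which observations are useless.

**Recurrent agents.** An encoder $\phi$ is *recurrent* if $\phi(\tau y)=f(\phi(\tau),y)$ for some $f$. Its state space and update are otherwise arbitrary. A recurrent policy $\pi$, or a recurrent Q-network $\hat Q$ with values in $[0,\frac1{1-\gamma}]$, depends on $\tau$ only through $\phi(\tau)$.

Let $\mu^\pi(\tau)=(1-\gamma)\gamma^{|\tau|}\mathbb P^\pi(\tau)$. The Bellman residual, and the Bellman error under a logging policy $\pi_\beta$, are
$$\varepsilon(\tau,a)=\langle r_a,b(\tau)\rangle+\gamma\sum_oP(o|\tau,a)\max_{a'}\hat Q(\tau ao,a')-\hat Q(\tau,a),\qquad \mathcal L(\hat Q)=\mathbb E_{\tau\sim\mu^{\pi_\beta},\,a\sim\pi_\beta}\,\varepsilon(\tau,a)^2.$$
Thus $\mathcal L$ is the excess regression loss of Q-learning when the target network equals the current one. We measure what the encoder retains by
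$$\mathsf{Dec}_\pi(\phi)=\inf_{\hat b}\ \mathbb E_{\tau\sim\mu^\pi}\|\hat b(\phi(\tau))-b(\tau)\|^2 .$$

**Bisimulation.** Let $d$ be the unique bounded solution of
$$d(b,b')=\max_a\Big\{|\langle r_a,b-b'\rangle|+\gamma\sum_o\min(P_o,P'_o)\,d(b_{ao},b'_{ao})+\frac{\gamma}{1-\gamma}\mathrm{TV}(P,P')\Big\},$$
where $P=P(\cdot|b,a)$ and $P'=P(\cdot|b',a)$. This is the recursion of Ferns et al. (2004), with successors that carry different observations placed at maximal distance. It dominates their metric. Like the loss of Hong et al. (2024), it compares next-observation distributions.

**Notation.** $\Lambda^2\mathbb R^S$ is the space of antisymmetric matrices, and $x\wedge v=xv^\top-vx^\top$. A matrix $B$ acts on this space by $\Lambda^2B(x\wedge v)=Bx\wedge Bv$.

## 4 Showing What Standard Training May Discard

Let $Y$ be either target, $Y(b)=Q^*(b,\cdot)$ or $Y(b)=\pi_\alpha(\cdot|b)$. Write
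$$b\sim b'\quad\text{if}\quad Y(b_w)=Y(b'_w)\text{ for every word }w.$$
A recurrent agent that outputs $Y$ can give two histories the same state only if their beliefs are equivalent. Conversely, the equivalence classes form a valid recurrent encoder. Although $Y$ is nonlinear, the classes are flat slices through the whole simplex.

**Lemma 4.1.** *For either target there are linear maps $D(b)$ on $\mathbb R^S$, with one row for each word and action, whose kernels $F(b)$ satisfy the following.*

1. *For $b,b'\in\Delta$, we have $b'\in F(b)$ if and only if $b\sim b'$. In that case $D(b')=D(b)$.*
2. *$B_yF(b)\subseteq F(b_y)$ for every letter $y$.*
3. *Each row of $D(b)$ is continuous in $b\in\Delta$, and Lipschitz near each interior point.*

All omitted proofs are in Appendix A. The slices can be too large for a bisimulation.

**Proposition 4.1.** *There is a four-state POMDP, with nontrivial reward and every $B_y$ positive and invertible, in which one recurrent encoder represents both targets exactly but merges histories that are not bisimilar.*

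*Proof.* The state is a pair of bits $(x_1,x_2)$, initially uniform. At each step, each bit flips independently with probability $1/4$. The agent sees $o_2$, a copy of $x_2$ flipped with probability $1/4$. It also sees $o_1$, which is a similar noisy copy of $x_1$ if $o_2=1$ and a fair coin otherwise. Action $a\in\{0,1\}$ earns $ax_1$.

The posterior is always a product, and $\xi=\mathbb P(x_1=1|\tau)$ can be updated from itself and the new observation. Actions do not affect the state, so $Q^*$ and $\pi_\alpha$ depend only on $\xi$. The empty history has $\xi=1/2$, and so does a one-letter history with $o_2=0$. At the next step, $\xi$ leaves $1/2$ exactly when $o_2=1$. This has probability $1/2$ after the first history and $7/16$ after the second. ∎

## 5 Analyzing When Standard Training Forces a Bisimulation

### 5.1 Conditions on the Environment

The example works because its state splits into two factors. Our first condition rules out such splittings. The second covers tasks in which the agent gathers information about a fixed unknown, such as a secret word or a user's preferences.

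**Assumption 5.1.** One of the following holds.

- **(Mixing.)** Some $B_u$ is invertible and has positive entries. The maps $\Lambda^2B_y$ have no common invariant subspace other than $0$ and $\Lambda^2\mathbb R^S$. The reward is nontrivial.
- **(Static.)** Every $T_a$ is the identity. For $s\ne t$, the emission laws of $s$ and $t$ differ under some action, and $r(s,\cdot)-r(t,\cdot)$ is not constant.

The mixing condition is typical in the model of Hong et al. (2024), where emissions do not depend on the action.

**Definition 5.1.** Dynamics $(\mathcal T,\mathcal E)$ with action-independent emissions are *generic* if:

- **(G1)** All probabilities are positive, every $T_a$ is invertible, and some $T_a^{-1}$ has no zero entry.
- **(G2)** For some $o,o'$, the ratios $\omega_s=\mathcal E(o|s)/\mathcal E(o'|s)$ have rationally independent logarithms.
- **(G3)** If $|\mathcal A|\ge3$, the vectors $T_a^\top h$, $a\in\mathcal A$, lie on a common line through $0$ only when $h\in\mathbb R^S$ is constant.

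**Lemma 5.1.** *If $|\mathcal O|\ge2$, then Lebesgue-almost all such dynamics are generic. For generic dynamics, the matrices $B_u$ with $u$ nonempty are Zariski dense in $GL_S(\mathbb C)$, and the mixing condition holds for every nontrivial reward.*

### 5.2 Theoretical Analysis

Our central result says that nothing can be discarded.

**Lemma 5.2 (Rigidity).** *Under Assumption 5.1, for either target, $F(b)=\operatorname{span}(b)$ for every $b\in\Delta$.*

Here is the idea in the mixing case. By Lemma 4.1, a slice that passes close to another must be nearly parallel to it. Repeating one word drives all beliefs toward a single point, and it keeps slices nearly parallel only if they satisfy a fixed linear equation in $\Lambda^2\mathbb R^S$. Irreducibility forbids any such equation.

**Theorem 5.1 (Bellman error controls the representation).** *Under Assumption 5.1, there are constants $m$ and $K$, depending only on $M$, such that every recurrent Q-network satisfies the following.*

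*(a) There is a decoder $\hat b$ such that, for every history $\tau$,*
$$\|\hat b(\phi(\tau))-b(\tau)\|\le K\max_{|w|\le m,\ a}|\varepsilon(\tau w,a)|.$$
*If the logging policy gives every action probability at least $\kappa$, then*
$$\mathsf{Dec}_{\pi_\beta}(\phi)\le K\kappa^{-(m+1)}\,\mathcal L(\hat Q).$$

*(b) Let $\bar\varepsilon=\sup|\varepsilon|$ and $\hat d(\tau,\tau')=\max_{|w|\le m+1,\,a}|\hat Q(\tau w,a)-\hat Q(\tau'w,a)|$. Then, for all $\tau,\tau'$,*
$$K^{-1}d(\tau,\tau')-\bar\varepsilon\ \le\ \hat d(\tau,\tau')\ \le\ K\big(d(\tau,\tau')+\bar\varepsilon\big).$$

Part (a) involves no concentrability coefficient over histories and no restriction on the network's size. In part (b), $\hat d$ is computed by running the trained network forward from the two hidden states, without a dynamics model. If the update and head are $L$-Lipschitz with $L\ge1$, then $\hat d\le L^{m+2}\|\phi(\tau)-\phi(\tau')\|$. Nearby hidden states of an accurate network are therefore nearly bisimilar.

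A value head is not needed.

**Theorem 5.2 (Regret controls the representation).** *Under Assumption 5.1, for each $\alpha>0$ there is a constant $K$, depending only on $M$ and $\alpha$, such that every recurrent policy $\pi$ with encoder $\phi$ satisfies*
$$\mathsf{Dec}_\pi(\phi)\le K\big(J_\alpha(\pi_\alpha)-J_\alpha(\pi)\big).$$

So under generic dynamics, a regularized optimal agent either ignores its observations completely or retains the whole posterior. Regularization matters here. Without it, a single action can be optimal everywhere for an open set of rewards.

## 6 Recovering the POMDP from the Agent

The decoders above are constructed using the true model. We now show that the agent's outputs determine that model.

**Theorem 6.1 (One task identifies the world).** *Let $M$ and $M'$ have generic dynamics and nontrivial rewards, over the same $\mathcal O$ and the same $\mathcal A$ with $|\mathcal A|\ge3$. Their numbers of states, rewards, initial distributions, discounts and temperatures may differ. Suppose they have the same optimal Q-function on histories, or the same regularized optimal policy on histories. Then:*

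*(a) $S=S'$, and after relabeling states, $\mathcal T'=\mathcal T$ and $\mathcal E'(o|s)=c_o\,\mathcal E(o|s)$ for some constants $c_o>0$. In particular, the two Bayesian update rules are identical.*

*(b) If the vectors $\mathcal E(o|\cdot)$ are linearly independent, as they almost always are when $|\mathcal O|\le S$, then $\mathcal E'=\mathcal E$. If the discounts and temperatures also agree, then $\mu_1'=\mu_1$, and the rewards are equal (Q-function case) or differ by potential shaping (policy case).*

The theorem uses only the agent's responses to histories. It does not use how often any history occurs. Nothing like it holds for a fully observed stochastic MDP, where any transition kernel can be paired with a reward that reproduces a given Q-function.

When $|\mathcal O|>S$, the constants $c_o$ cannot in general be removed. There are positive vectors $c\ne\mathbf 1$ with $\sum_oc_o\mathcal E(o|s)=1$ for all $s$. If one action has a large enough reward advantage to be optimal everywhere, then $Q^*(b,a)$ is linear in $b$ and independent of $\mathcal E$. Rescaling by $c$ then changes neither beliefs nor Q-values.

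## 7 Discussion

For recurrent agents in almost every POMDP, bisimulation is a necessary consequence of accurate Q-learning and of near-optimal regularized control. An auxiliary loss can still be useful. It may speed up optimization, remove superfluous information from the hidden state, or protect against structure like that in Proposition 4.1.

Our results have three limits. First, $m$ and $K$ come from compactness, and we make no claim that they are polynomial in $S$. The bounds must deteriorate near the example of Proposition 4.1. Second, we assume noisy sensors, so noiseless Wordle is not covered. Third, the recurrent state of a transformer is its entire context, which makes the decoding statements vacuous for that architecture. Theorems 5.1(b) and 6.1 concern outputs only and apply to transformers unchanged, but they do not describe last-layer features. Explicit constants are the most useful next step.

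## Appendix A: Proofs

The constant $C$ may change from line to line and never depends on the agent. For a map $D$ with rows indexed by $(w,a)$, we write $D^k$ for its rows with $|w|\le k$.

### A.1 Technical Lemmas

For any vector $v$, and nonzero nonnegative vectors $x,x'$, the triangle inequality gives
$$\sum_o\|B_{ao}v\|\le\|v\|,\qquad \|x'\|\,\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le2\|x-x'\|.\tag{1}$$
Since $\|B_wb\|\ge e_{\min}^{|w|}$, each map $b\mapsto b_w$ is Lipschitz on $\Delta$.

**Lemma A.1** (cf. Mei et al., 2020). *From initial belief $b$, the regularized regret of a policy $\sigma$ equals*
$$\alpha\sum_w\gamma^{|w|}\,\mathbb P^\sigma_b(w)\,\mathrm{KL}\big(\sigma(\cdot|w)\,\big\|\,\pi_\alpha(\cdot|b_w)\big).$$

*Proof.* Substitute $\langle r_a,b\rangle=V_\alpha(b)+\alpha\log\pi_\alpha(a|b)-\gamma\,\mathbb E_oV_\alpha(b_{ao})$ into each step of the return, and telescope. ∎

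**Lemma A.2.** *For all $b,b',w,a$,*
$$(\gamma e_{\min})^{|w|}\,|Q^*(b_w,a)-Q^*(b'_w,a)|\le d(b,b')\le(1-\gamma)^{-2}\|b-b'\|.$$

*Proof.* Let $d_n$ and $Q_n$ be the iterates of the two recursions, started at zero. Splitting $P$ and $P'$ into their common part and remainders shows by induction that $|Q_n(b,a)-Q_n(b',a)|\le d_n(b,b')$. The definition of $d$ gives $d(b,b')\ge\gamma e_{\min}d(b_y,b'_y)$. Together these prove the first inequality.

For the second, put $\tilde d_n(x,x')=\min(\|x\|,\|x'\|)\,d_n(x/\|x\|,x'/\|x'\|)$. The reward difference and the total variation are each at most half the distance between the beliefs. So (1) gives
$$\tilde d_{n+1}(x,x')\le\frac{\|x-x'\|}{1-\gamma}+\gamma\max_a\sum_o\tilde d_n(B_{ao}x,B_{ao}x').$$
By induction and (1), $\tilde d_n(x,x')\le(1-\gamma)^{-2}\|x-x'\|$. ∎

We also use these standard facts about complex linear algebraic groups (Borel, 1991; Jacobson, 1962).

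- **(F1)** The Zariski closure of a nonempty subsemigroup is a subgroup.
- **(F2)** A closed subgroup of the diagonal torus is an intersection of kernels of characters.
- **(F3)** Homomorphisms have closed images. A surjective homomorphism is surjective on Lie algebras.
- **(F4)** For $S\ge2$, $\mathfrak{sl}_S$ is simple. Each automorphism is $X\mapsto GXG^{-1}$ or $X\mapsto-GX^\top G^{-1}$, and the first form suffices when $S=2$.

### A.2 Proof of Lemma 4.1

**Q-functions.** For a bounded function $q$ of words and actions, define
$$(D_qv)[w,a]=\Big\langle r_a+\gamma\sum_o\max_{a'}q(wao,a')\,B_{ao}^\top\mathbf 1-q(w,a)\mathbf 1,\ B_wv\Big\rangle.\tag{2}$$
For $v=b'\in\Delta$, this is $\|B_wb'\|$ times the Bellman residual of $q$ at $(w,a)$ in the POMDP started from $b'$.

Put $q^b(w,a)=Q^*(b_w,a)$ and $D(b)=D_{q^b}$. Since $\|B_wb'\|>0$, uniqueness of the Bellman solution gives
$$D_qb'=0\iff q=q^{b'}.\tag{3}$$
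This proves part 1. Part 2 follows from the identity
$$(D(b)v)[yw,a]=(D(b_y)B_yv)[w,a].\tag{4}$$
Each row is a Lipschitz function of finitely many values $Q^*(b_w,a)$, which proves part 3.

**Policies.** Put $\sigma^b(\cdot|w)=\pi_\alpha(\cdot|b_w)$. For $\sigma=\sigma^b$, let $g_w,g_{w,a}\in\mathbb R^S$ be the bounded solution of
$$g_{w,a}=r_a+\gamma\sum_oB_{ao}^\top g_{wao},\qquad g_w=\sum_a\sigma(a|w)\big(g_{w,a}-\alpha\log\sigma(a|w)\,\mathbf 1\big).\tag{5}$$
Their coordinates are the regularized values of continuing with $\sigma$ from each hidden state. Define
$$(D(b)v)[w,a]=\big\langle g_{w,a}-g_w-\alpha\log\sigma(a|w)\,\mathbf 1,\ B_wv\big\rangle.\tag{6}$$

The equation $D(b)b'=0$ says that the values of $\sigma$, started from $b'$, satisfy $Q^\sigma-V^\sigma=\alpha\log\sigma$ everywhere. This holds if $\sigma=\sigma^{b'}$. Conversely, it implies $V^\sigma=\alpha\log\sum_ae^{Q^\sigma/\alpha}$. Then $Q^\sigma$ solves the regularized Bellman equation, so $\sigma=\sigma^{b'}$. Since $D(b)$ depends on $b$ only through $\sigma^b$, part 1 follows. Identity (4) again gives part 2.

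Each $g_w$ is a uniform limit of finite-depth truncations that are continuous in $b$, so the rows are continuous. For $b,b'$ near an interior point, we have $e^{-\eta}b\le b'\le e^\eta b$ entrywise with $\eta\le C\|b-b'\|$. Nonnegative matrices preserve these inequalities, so $\|b_w-b'_w\|\le e^{2\eta}-1$ for every $w$. Hence $\sigma^b$ and $\log\sigma^b$ are locally Lipschitz in $b$, uniformly in $w$. Recursion (5) is a $\gamma$-contraction in the supremum norm, so the same is true of $g$. This proves part 3. ∎

### A.3 Proof of Lemma 5.1

**Full measure.** The determinant and cofactors of a stochastic matrix are polynomials. None vanishes at $\frac12I+\frac1{2S}\mathbf 1\mathbf 1^\top$, whose inverse is $2I-\frac1S\mathbf 1\mathbf 1^\top$. So (G1) holds almost everywhere.

The vector $\log\omega$ has a density, and (G2) excludes only countably many hyperplanes.

For (G3), fix three actions $1,2,3$. A violating $h$ is an eigenvector of $T_2^{-\top}T_1^\top$. This matrix has distinct eigenvalues almost everywhere, because it does when $T_2=I$ and $T_1$ is triangular with distinct diagonal entries. That leaves finitely many directions $h$. For each nonconstant one, $T_3^\top h$ has a density on $\mathbb R^S$, so it almost surely avoids the line spanned by $T_1^\top h$.

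**Density.** By (F1), the closure of the matrices $B_u$ is a group. It contains $B_{ao}B_{ao'}^{-1}=\operatorname{diag}(\omega)$. By (G2) and (F2), it contains the whole diagonal torus, and hence each $T_a$.

Its Lie algebra therefore contains the diagonal matrices and $T_a^{-1}e_1e_1^\top T_a$. By (G1), the last matrix has no zero entry for some $a$. The Lie algebra is stable under conjugation by the torus, so it contains every matrix unit. The group is thus $GL_S(\mathbb C)$.

This group acts irreducibly on $\Lambda^2\mathbb C^S$. Together with (G1), this gives the mixing condition. ∎

### A.4 Proof of Lemma 5.2

**Mixing case.** Let $B$ be $B_u$ divided by its spectral radius. By Perron–Frobenius, there are a positive $p\in\Delta$, a positive linear functional $\ell$ with $\ell(p)=1$, and $\theta<1$, such that $Bp=p$ and
$$\|B^nv-\ell(v)p\|\le C\theta^n\|v\|.$$
Put $N=F(p)$. By Lemma 4.1, $p\in N$ and $BN\subseteq N$.

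*Step 1: $N\ne\mathbb R^S$.* Otherwise every belief is equivalent to $p$, so $Y$ is constant on $\Delta$. If $Y=Q^*$, the Bellman equation makes each $\langle r_a,b\rangle$ constant in $b$. If $Y=\pi_\alpha$, the optimal policy draws independent actions from a fixed distribution $\sigma_0$. Its value is then linear, say $V_\alpha(b)=\langle\psi,b\rangle$, and
$$r_a+\gamma T_a^\top\psi-\psi=\alpha\log\sigma_0(a)\,\mathbf 1.$$
In both cases the reward is trivial, contrary to assumption.

*Step 2: slices near $N$ are nearly parallel to $N$.* We claim that for $b\in\Delta$ close to $p$, and every $v\in F(b)$,
$$\operatorname{dist}(v,N)\le C\operatorname{dist}(b,N)\,\|v\|.\tag{7}$$
Since the dimension is finite, there is a $k$ with $\ker D^k(p)=N$. Then $\operatorname{dist}(v,N)\le C\|D^k(p)v\|$ for all $v$.

Let $x\in N$ be a nearest point to $b$. For $b$ close to $p$, this point is positive. So $b^\circ=x/\|x\|$ lies in $N\cap\Delta$, and $\|b^\circ-b\|\le2\operatorname{dist}(b,N)$ by (1). Lemma 4.1 gives $D(b^\circ)=D(p)$. Since $D(b)v=0$, the local Lipschitz property yields
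$$\|D^k(p)v\|=\|(D^k(b^\circ)-D^k(b))v\|\le C\|b^\circ-b\|\,\|v\|.$$
This proves (7).

*Step 3: all slices satisfy one linear equation.* Let $\bar B$ be the map induced by $B$ on the nonzero space $\mathbb R^S/N$. It is invertible, so its spectral radius $\rho$ is positive. Choose a complex left eigenvector $\zeta$ of $\bar B$ whose eigenvalue has modulus $\rho$. We view $\zeta$ as a functional on $\mathbb R^S$ that vanishes on $N$.

Take any $b\in\Delta$ and any $v\in F(b)$ with $\ell(v)=0$. The beliefs $b_n=B^nb/\|B^nb\|$ converge to $p$, and $B^nv\in F(b_n)$. We have $\|B^nv\|\le C\theta^n\|v\|$. Also $\operatorname{dist}(b_n,N)\le C\|\bar B^n\|$, because $\|B^nb\|\to\ell(b)>0$. For large $n$, (7) therefore gives
$$\rho^n|\zeta(v)|=|\zeta(B^nv)|\le C\operatorname{dist}(B^nv,N)\le C\theta^n\|\bar B^n\|\,\|v\|.$$
Since $\|\bar B^n\|^{1/n}\to\rho$, this forces $\zeta(v)=0$.

For a general $v\in F(b)$, apply this to $\ell(b)v-\ell(v)b$ to obtain
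$$\ell(b)\zeta(v)-\ell(v)\zeta(b)=0.\tag{8}$$

*Step 4: irreducibility.* Let $W=\operatorname{span}\{b\wedge v: b\in\Delta,\ v\in F(b)\}$. By Lemma 4.1, $W$ is invariant under every $\Lambda^2B_y$. The left side of (8) is a linear functional of $b\wedge v$. It is not identically zero on $\Lambda^2\mathbb R^S$, because its value at $p\wedge v$ is $\zeta(v)$. So $W$ is a proper invariant subspace, and hence $W=0$. This means $F(b)=\operatorname{span}(b)$ for all $b$.

**Static case.** Let $\chi_t(w)=B_w[t,t]$. These are distinct multiplicative functions of words, so they are linearly independent by Dedekind's lemma.

At a vertex $e_s$ the belief never moves, and both (2) and (6) reduce to
$$(D(e_s)v)[w,a]=\sum_{t\ne s}\big(r(t,a)-r(s,a)-k_t\big)\chi_t(w)\,v_t.$$
For (2), $k_t=0$. For (6), $g_w$ is a constant vector $g$, and using $D(e_s)e_s=0$ gives $k_t=(1-\gamma)(g(t)-g(s))$. For each $t\ne s$, the bracket is nonzero for some action. Linear independence then gives $F(e_s)=\operatorname{span}(e_s)$.

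Now let $X=\{b:\dim F(b)\ge2\}$. It is closed, because the rows of $D$ are continuous. It is invariant under $b\mapsto b_y$, because $B_y$ is invertible. Suppose $b\in X$, and choose $s$ in its support. Cycle through all actions, drawing observations from state $s$. By the law of large numbers, $\chi_t(w)/\chi_s(w)\to0$ almost surely for every $t\ne s$. So $b_w\to e_s$, which puts $e_s$ in $X$, a contradiction. ∎

### A.5 Proof of Theorem 5.1

Consider triples $(q,b,v)$, where $q$ has values in $[0,\frac1{1-\gamma}]$, $b\in\Delta$, $\|v\|=1$ and $\mathbf 1^\top v=0$. They form a compact space in the product topology.

No triple has both $D_qb=0$ and $D_qv=0$. Indeed, the first equation gives $D_q=D(b)$ by (3), and then the second contradicts Lemma 5.2. Each row of $D_q$ is continuous in $q$. By compactness, there are $m$ and $c>0$ such that every triple satisfies
$$\max\big(\|D_q^mb\|_\infty,\ \|D_q^mv\|_\infty\big)\ge c.$$
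Take $v=(b-b')/\|b-b'\|$ and use $\|b-b'\|\le2$. For every such $q$ and all $b,b'\in\Delta$, we get
$$\|b-b'\|\le\frac2c\big(\|D^m_qb\|_\infty+\|D^m_qb'\|_\infty\big).\tag{9}$$

**Part (a).** By recurrence, $q_\tau(w,a)=\hat Q(\tau w,a)$ depends on $\tau$ only through $\phi(\tau)$. Let $\hat b(\phi(\tau))$ minimize $\|D^m_{q_\tau}b\|_\infty$ over $b\in\Delta$. By (2),
$$\|D^m_{q_\tau}b(\tau)\|_\infty\le\max_{|w|\le m,\,a}|\varepsilon(\tau w,a)|.$$
So (9) gives the pointwise bound with constant $4/c$.

For the average bound, note that when $|w|\le m$,
$$\mu^{\pi_\beta}(\tau w)\,\pi_\beta(a|\tau w)\ge\kappa(\gamma\kappa e_{\min})^m\mu^{\pi_\beta}(\tau).$$
Each history can be written as $\tau w$ with $|w|\le m$ in at most $m+1$ ways. Squaring the pointwise bound and summing gives
$$\mathsf{Dec}_{\pi_\beta}(\phi)\le\frac{16(m+1)}{c^2\,\kappa\,(\gamma\kappa e_{\min})^m}\,\mathcal L(\hat Q).$$

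**Part (b).** By (2), every $b'\in\Delta$ satisfies
$$\|(D_q^m-D^m_{q'})b'\|_\infty\le2\max_{|w|\le m+1,\,a}|q(w,a)-q'(w,a)|.\tag{10}$$
Apply (9) and (10) with $q=q_\tau$ and $q'=q_{\tau'}$. This gives $\|b(\tau)-b(\tau')\|\le\frac4c(\bar\varepsilon+\hat d(\tau,\tau'))$, and Lemma A.2 yields the lower bound on $\hat d$. The upper bound follows from Lemma A.2 and the contraction estimate $|\hat Q-Q^*|\le\bar\varepsilon/(1-\gamma)$. ∎

### A.6 Proof of Theorem 5.2

**Lemma A.3.** *Under Assumption 5.1, for either target and every sufficiently large $m$, there is a constant $K$ such that, for all $b,b'\in\Delta$,*
$$K^{-1}\|b-b'\|\le\max_{|w|\le m}\|Y(b_w)-Y(b'_w)\|\le K\|b-b'\|.$$

*Proof.* The upper bound holds because $Y$ and each map $b\mapsto b_w$ are Lipschitz. For $Y=Q^*$, the lower bound follows from (9) and (10) with $q=q^b$ and $q'=q^{b'}$.

Now let $Y=\pi_\alpha$. Lemma 5.2 and compactness give $k$ and $c>0$ such that $\|D^k(b)v\|_\infty\ge c\|v\|$ for all $b\in\Delta$ and all $v$ with $\mathbf 1^\top v=0$. Since $D(b)b=0$,
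$$c\|b-b'\|\le\|D^k(b)b'\|_\infty.\tag{11}$$

Put $\sigma=\sigma^b$ and $\sigma'=\sigma^{b'}$. With $g$ as in (5) for $\sigma$, define
$$R(w)=\|B_wb'\|\big(V_\alpha(b'_w)-\langle g_w,b'_w\rangle\big).$$
Substituting into (6) gives
$$(D(b)b')[w,a]=\alpha\|B_wb'\|\log\frac{\sigma'(a|w)}{\sigma(a|w)}+R(w)-\gamma\sum_oR(wao).\tag{12}$$

Let $\delta(w)=\max_a|\log\sigma(a|w)-\log\sigma'(a|w)|$ and $\delta_m=\max_{|w|\le m}\delta(w)$. The KL divergence at $w$ is at most $\delta(w)$, so Lemma A.1 gives
$$0\le R(w)\le\alpha\sum_{n\ge0}\gamma^n\sum_{|x|=n}\sigma(x|w)\,\|B_{wx}b'\|\,\delta(wx),$$
where $\sigma(x|w)$ is the product of the action probabilities along the word $x$.

When $|w|+n\le m$, the inner sum is at most $\delta_m$. For every $n$, the bound $\delta(wx)\le C\|b_{wx}-b'_{wx}\|$ and (1) show that the inner sum is at most
$$2C\sum_{|x|=n}\sigma(x|w)\,\|B_{wx}(b-b')\|\le2C\|b-b'\|.$$
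Inserting these bounds into (11) and (12) gives, for $m>k$,
$$c\|b-b'\|\le C\delta_m+C\gamma^{m-k}\|b-b'\|,$$
with $C$ independent of $m$. For large $m$, the last term can be absorbed on the left. Finally, $\delta(w)\le\|\sigma(\cdot|w)-\sigma'(\cdot|w)\|/\pi_{\min}$. ∎

We now prove the theorem. Fix $m$ as in Lemma A.3, and let $\operatorname{err}(\tau)=\|\pi(\cdot|\tau)-\pi_\alpha(\cdot|\tau)\|\le2$. Choose $\hat b$ to minimize
$$\max_{|w|\le m}\|\pi(\cdot|\tau w)-\pi_\alpha(\cdot|b_w)\|$$
over $b\in\Delta$. By recurrence, this objective depends on $\tau$ only through $\phi(\tau)$. Lemma A.3 and the triangle inequality give
$$\|\hat b(\phi(\tau))-b(\tau)\|\le2K\max_{|w|\le m}\operatorname{err}(\tau w).$$

The policy $\pi$ may rarely produce the maximizing word $w$. Let $w'$ be the shortest prefix of $w$ with $\operatorname{err}(\tau w')\ge\pi_{\min}/2$, or let $w'=w$ if there is none. Every action along $w'$ has probability at least $\pi_{\min}/2$ under $\pi$. Therefore
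$$\operatorname{err}(\tau w')\ge\frac{\pi_{\min}}4\operatorname{err}(\tau w),\qquad \mu^\pi(\tau w')\ge\Big(\frac{\gamma\pi_{\min}e_{\min}}2\Big)^m\mu^\pi(\tau).$$
Each history serves as $\tau w'$ for at most $m+1$ choices of $\tau$. Hence $\mathsf{Dec}_\pi(\phi)\le C\,\mathbb E_{\mu^\pi}\operatorname{err}^2$. Pinsker's inequality and Lemma A.1 bound this by a constant times the regret. ∎

### A.7 Proof of Theorem 6.1

**Step 1: the two filters forget at the same rates.** Apply Lemma A.3 to both models with a common $m$. Their targets agree on all histories, so
$$\|b(\tau)-b(\tilde\tau)\|\asymp\|b'(\tau)-b'(\tilde\tau)\|\tag{13}$$
uniformly in $\tau,\tilde\tau$, where $\asymp$ denotes equality up to constant factors.

Fix a nonempty word $u$. Order the eigenvalues of the positive matrix $B_u$ as $\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_S|$. For $x,\tilde x\in\Delta$, we have $\|B_u^nx\|\asymp\lambda_1^n$. We also have $\|x-\tilde x\|\asymp\|x\wedge\tilde x\|$, because $(x\wedge\tilde x)\mathbf 1=x-\tilde x$ and $x\wedge\tilde x=x\wedge(\tilde x-x)$.

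By Lemma 5.1, the reachable beliefs span $\mathbb R^S$, so their wedges span $\Lambda^2\mathbb R^S$. Consequently,
$$\sup_{\tau,\tilde\tau}\|b(\tau u^n)-b(\tilde\tau u^n)\|\asymp\lambda_1^{-2n}\,\|(\Lambda^2B_u)^n\|.$$
The spectral radius of $\Lambda^2B_u$ is $\lambda_1|\lambda_2|$. Taking $n$-th roots and using (13), we obtain
$$|\lambda_2|/\lambda_1=|\lambda'_2|/\lambda'_1\qquad\text{for every nonempty word }u.\tag{14}$$

**Step 2: the operators are conjugate up to scalars.** For matrices $X,X'$ of sizes $S,S'$ with eigenvalues $\lambda_i,\lambda'_i$, define
$$\Psi(X,X')=\prod\big(\lambda_i\lambda_j\lambda_{k'}'^{\,2}-\lambda'_{i'}\lambda'_{j'}\lambda_k^2\big),$$
where the product runs over all indices with $k\notin\{i,j\}$ and $k'\notin\{i',j'\}$. By symmetry, $\Psi$ is a polynomial in the matrix entries, and it is homogeneous in each argument. It is nonzero when $X'=I$ and $X$ is diagonal with distinct prime entries. By (14), it vanishes at every $(B_u,B'_u)$: take $k=k'=1$, and pair each second eigenvalue with its complex conjugate.

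Let $\Gamma\subseteq GL_S\times GL_{S'}$ be the Zariski closure of the pairs $(tB_u,t'B'_u)$, with $u$ nonempty and $t,t'\in\mathbb C^\times$. It is a group by (F1). It is proper because $\Psi$ vanishes on it. It projects onto both factors by Lemma 5.1 and (F3).

Its Lie algebra contains the scalars of each factor. The traceless part $\mathfrak h$ is therefore a proper subalgebra of $\mathfrak{sl}_S\oplus\mathfrak{sl}_{S'}$ that projects onto both summands. Its intersection with either summand is an ideal of that summand. By simplicity and properness, both intersections are zero. So $\mathfrak h$ is the graph of an isomorphism, and $S=S'$.

Conjugation by $(B_u,B'_u)$ preserves this graph, and only scalars commute with all of $\mathfrak{sl}_S$. By (F4), there is an invertible $G$ such that one of the following holds for all $u$:
$$B'_u\propto GB_uG^{-1},\qquad\text{or}\qquad S\ge3\ \text{ and }\ B'_u\propto GB_u^{-\top}G^{-1}.$$

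Suppose the second alternative holds. Perron–Frobenius for $B'_u$ shows that $\lambda_S$ is the only eigenvalue of $B_u$ of least modulus, so it is real. Equation (14) becomes $|\lambda_2|^2|\lambda_{S-1}|^2=\lambda_1^2\lambda_S^2$. Hence the symmetric polynomial
$$\prod_{k\ne l}\ \prod_{i_1,\dots,i_4\notin\{k,l\}}\big(\lambda_{i_1}\lambda_{i_2}\lambda_{i_3}\lambda_{i_4}-\lambda_k^2\lambda_l^2\big)$$
vanishes at every $B_u$, and by density on all of $GL_S$. Distinct prime eigenvalues contradict this. We conclude that
$$B'_{ao}=c_{ao}\,GB_{ao}G^{-1}\qquad\text{for some scalars }c_{ao}\ne0.$$

**Step 3: part (a).** The matrix $B_{ao}B_{ao'}^{-1}=\operatorname{diag}(\omega)$ has distinct entries by (G2). Its conjugate by $G$ is proportional to $B'_{ao}(B'_{ao'})^{-1}$, which is also diagonal. So $G$ permutes the coordinate axes. After relabeling the states of $M'$, we have $G=\operatorname{diag}(\nu)$ and
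$$\mathcal E'(o|s)\,\mathcal T'(s|t,a)=c_{ao}\frac{\nu_s}{\nu_t}\,\mathcal E(o|s)\,\mathcal T(s|t,a).\tag{15}$$

Taking $s=t$ shows that $c_{ao}>0$, and we may then take $\nu>0$. Dividing (15) for two observations shows that ratios $c_{ao}/c_{a\tilde o}$ do not depend on $a$. So $c_{ao}=k_ac_o$ with positive factors.

Put $h_s=\nu_s\sum_oc_o\mathcal E(o|s)$. Summing (15) over $o$ and $s$ gives $T_a^\top h=\nu/k_a$ for every $a$. By (G3), $h$ is constant. It follows that $\nu$ is constant and that all the $k_a$ are equal. Absorbing their common value into $c_o$ gives $\sum_oc_o\mathcal E(o|s)=1$.

Summing (15) over $o$ now yields $\mathcal T'=\mathcal T$, and then $\mathcal E'(o|s)=c_o\mathcal E(o|s)$.

**Step 4: part (b).** We have $\sum_o(c_o-1)\mathcal E(o|\cdot)=0$, so linear independence gives $c_o=1$. The two models now have the same operators. Assume their discounts and temperatures agree.

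Let $p$ be the Perron belief of a letter $y$. Evaluating the targets at $y^nw$ and letting $n\to\infty$ gives $Y(p_w)=Y'(p_w)$ for every $w$. By Lemma 5.1, the beliefs $p_w$ span $\mathbb R^S$.

In the Q-function case, the Bellman equations give $\langle r_a-r'_a,p_w\rangle=0$ for all $w$, so $r=r'$.

In the policy case, let $U(w)=V_\alpha(p_w)-V'_\alpha(p_w)$. The policies agree, so subtracting the two regularized Bellman equations gives, for every $a$,
$$U(w)=\langle r_a-r'_a,p_w\rangle+\gamma\sum_oP(o|p_w,a)\,U(wao).$$
Iterating with one fixed action $a_1$ shows that $U(w)=\langle\psi,p_w\rangle$, where $\psi=(I-\gamma T_{a_1}^\top)^{-1}(r_{a_1}-r'_{a_1})$. Substituting back gives $r_a-r'_a=\psi-\gamma T_a^\top\psi$ for every $a$. This shaping adds $\langle\psi,b\rangle$ to every $Q_\alpha(b,a)$ and leaves the policy unchanged.

In both cases $Y=Y'$ on all of $\Delta$. Therefore $\mu_1\sim\mu'_1$, and Lemmas 4.1 and 5.2 give $\mu_1=\mu'_1$. ∎
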